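# The Law of Robustness for Two-Layer Networks with Any Activation and Any Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport determines the smallest adversarial loss that any classifier can have on a dataset, but not how large a network must be to reach it. Bubeck, Li and Nagaraj conjectured that a two-layer network with $k$ neurons that fits $n$ randomly labeled points on the sphere in $\mathbb R^d$ has Lipschitz constant $\Omega(\sqrt{n/k})$, whatever its weights and its Lipschitz activation. Previous general results require bounded weights or a piecewise linear activation. We prove the conjecture up to a factor $\sqrt{\log d}$ for every activation, all weights, all $n$ and $k$, and all $d\ge3$. Each neuron may even choose its own activation after seeing the data. When $n\gtrsim kd\log^2d$, we obtain the conjectured bound with no logarithmic loss.

We then prove a corresponding law for the adversarial loss itself. For budgets $\beta$ above the concentration scale, small robust training loss with an inverse-polynomial margin requires $\tilde\Omega(n\beta^2)$ neurons, and $O(n\beta^2+1)$ suffice. Narrower networks have loss near $1/2$ on datasets where the transport bound is zero.

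## 1 Introduction

Bhagoji, Cullina and Mittal [1] showed that the minimum adversarial $0$-$1$ loss over all classifiers is determined by an optimal transport cost between the two classes. On image datasets, they found that robustly trained networks stay well above this minimum, even on their own training data. The transport bound ignores the architecture, so it cannot tell whether training has failed or the network is too small. This leaves a basic question: *how large must a network be before the transport bound is within its reach?*

For two-layer networks, Bubeck, Li and Nagaraj [2] proposed an answer.

**Conjecture ([2], Conjecture 1).** Let $x_1,\dots,x_n$ be independent uniform points on the unit sphere of $\mathbb R^d$, with independent uniform labels $y_i\in\{-1,1\}$. Let $\psi$ be any Lipschitz activation. With high probability, every network $f(x)=\sum_{j=1}^k a_j\psi(\langle w_j,x\rangle+b_j)$ that fits the data has Lipschitz constant at least $c\sqrt{n/k}$ on the sphere.

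About $n/d$ neurons suffice to memorize such data, so the conjecture says that robustness costs a factor $d$ in width. Up to logarithms, it is known for polynomially bounded weights [3] and for piecewise linear activations [4].

There are two obstacles in the general case. Neurons with huge weights can nearly cancel, so rounding the parameters can destroy the function. The class can also have infinite pseudo-dimension, as it does for a single neuron with $\psi=\sin$. We overcome both by working with arbitrary sums of $k$ ridge functions.

**How does this bear on the transport bound?** When $\log n=o(d)$, random points are nearly orthogonal. The transport bound on the training loss is then zero for every fixed angular budget below $\pi/4$. We show that two-layer networks already fail at budget $\tilde O(\sqrt{k/n}+1/\sqrt d)$. In this model the gap is as large as possible, and neither a better optimizer nor a better activation can close it.

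**Contributions:**

1. We prove $\mathrm{Lip}(f)\ge c\sqrt{n/(k\log d)}$ for every activation and all weights (Theorem 1 and Corollary 1). We remove the logarithm for narrow networks (Theorem 2).
2. We determine, up to logarithms, the width needed for small adversarial training loss with a margin (Theorem 3 and Proposition 1).
3. In the Gaussian model of [1], we show that narrow networks fail on their training set at almost the same budget at which the population problem becomes impossible (Corollary 2).

## 2 Preliminaries and Notation

Throughout, $d\ge3$. The letters $c,C$ denote positive universal constants that may change from line to line.

| Symbol | Usage |
|---|---|
| $S,\ \sigma$ | Unit sphere of $\mathbb R^d$ and its uniform probability measure |
| $x_1,\dots,x_n$ | Independent samples from $\sigma$ |
| $W=(w_1,\dots,w_k)\in S^k$ | Directions of the neurons |
| $\mathcal R_k$ | Two-layer networks of width $k$ |
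| $E_{W,m}$ | Networks with directions $W$ and polynomial activations of degree at most $m$ |

*Table 1: Basic notation.*

The class $\mathcal R_k$ consists of all functions
$$f(x)=\sum_{j=1}^k g_j(\langle w_j,x\rangle),$$
where each $g_j:\mathbb R\to\mathbb R$ is measurable and locally bounded. Scales, biases and output weights are absorbed into the $g_j$. Requiring each $g_j$ to be a polynomial of degree at most $m$ gives $E_{W,m}$, a linear space of dimension at most $k(m+1)$.

We write $\|f\|_\infty=\sup_S|f|$, and $\mathrm{Lip}(f)$ for the Lipschitz constant on $S$ in geodesic distance. This is at most the Euclidean Lipschitz constant, so our lower bounds apply to both.

An adversary with budget $\beta$ may move $x$ anywhere in the cap $N(x)\subseteq S$ of geodesic radius $\beta$ around $x$. The usual $\ell_2$ adversary is stronger. For $\|f\|_\infty\le1$, the adversarial training loss at margin $\gamma\in(0,1]$ is
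$$L_\gamma(N,f)=\frac1n\,\#\{i:\ y_if(z)<\gamma\text{ for some }z\in N(x_i)\}.$$
For balanced labels, its minimum over all such functions is the transport bound of [1], whatever the value of $\gamma$.

We use three standard facts.

**(F1) Sign patterns** [5, 6]. If $T\ge P$, then $T$ real polynomials of degree at most $D$ in $P$ variables take at most $(8eDT/P)^P$ sign patterns in $\{-1,0,1\}^T$.

**(F2) Concentration** [7]. If $Z:S^n\to\mathbb R$ is $a$-Lipschitz for the $\ell_2$ product of the geodesic distances, then $\Pr[Z\ge\mathbb EZ+t]\le e^{-(d-2)t^2/(2a^2)}$. Consequently, if $\sigma(A)\ge1/4$, the points at distance at least $t$ from $A$ have measure at most $Ce^{-cdt^2}$.

**(F3) Spherical harmonics** [8]. Write $u^{(j)}$ for the degree-$j$ harmonic component of $u$. Then $\|u^{(j)}\|_\infty\le d^{j/2}\|u\|_{L^2(\sigma)}$. The heat operator $H_s=e^{s\Delta}$ multiplies $u^{(j)}$ by $e^{-sj(j+d-2)}$. The degree-$j$ component of $g(\langle w,\cdot\rangle)$ is a multiple of $q_j(\langle w,\cdot\rangle)$, where $q_j$ is the orthonormal Gegenbauer polynomial of degree $j$.

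## 3 Lipschitz potentials from two-layer networks

By Kantorovich duality, the $1$-Wasserstein distance between two classes is the largest difference between their means under a $1$-Lipschitz potential. For two random samples on $S$ with $\log n=o(d)$, this distance is $\pi/2-o(1)$. Our first theorem shows that two-layer potentials detect very little of it.

**Theorem 1.** Fix $y\in\{-1,1\}^n$. With probability at least $1-e^{-kd}$, every $f\in\mathcal R_k$ satisfies
$$\left|\frac1n\sum_{i=1}^n y_i\Big(f(x_i)-\int f\,d\sigma\Big)\right|\le C\,\mathrm{Lip}(f)\sqrt{\frac{k\log d}{n}}.$$

**Section Roadmap:** We average $f$ over an angle $\theta$ in a way that turns every activation into a polynomial of degree $O(d/\theta)$. The averaged network has $O(kd/\theta)$ parameters. Passing from one scale to the next costs $\theta$ times the square root of this count, suitably normalized. These costs are summable, and the coarsest scale dominates.

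### 3.1 Averaging operators

A random angle $\theta\in[0,\pi]$ defines the *averaging operator*
$$Au(x)=\mathbb E\,u(x\cos\theta+v\sin\theta),$$
where $v$ is an independent uniform unit vector orthogonal to $x$. It preserves the mean, does not increase the sup norm, and satisfies $\|u-Au\|_\infty\le\mathrm{Lip}(u)\,\mathbb E\theta$.

It also satisfies $\mathrm{Lip}(Au)\le\mathrm{Lip}(u)$. Indeed, $A$ commutes with rotations, and the planar rotation taking $x$ to $x'$ moves every point by at most $\mathrm{dist}(x,x')$.

The following lemma supplies a positive polynomial kernel of the kind used by Newman and Shapiro [9].

**Lemma 1.** For each integer $\ell\ge d$, there is an averaging operator with $\mathbb E\theta^2\le5d^2/\ell^2$ that maps every $f\in\mathcal R_k$ with directions $W$ into $E_{W,4\ell}$.

We also need a bound on Gaussian width that places no restriction on the parameters.

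**Lemma 2.** Let $\Phi$ be a polynomial map of degree at most $D$ from $\mathbb R^P$ to a Euclidean space. Let $\Gamma\subseteq\Phi(\mathbb R^P)$ be a nonempty set of vectors of norm at most $\rho$. For a standard Gaussian vector $g$,
$$\mathbb E\sup_{z\in\Gamma}\langle g,z\rangle\le C\rho\sqrt{P\log(2D)}.$$

Both lemmas are proved in Appendix A.

### 3.2 The cost of one scale

The next step applies the rotation argument of Maurey and Pisier [10] to a whole class of functions at once.

**Lemma 3.** Let $m\ge d$, and let $\mathcal U$ be the set of $1$-Lipschitz functions in $\bigcup_WE_{W,m}$. For every averaging operator $A$ and all fixed signs $y_i$,
$$\mathbb E\sup_{u\in\mathcal U}\frac1n\sum_iy_i(u-Au)(x_i)\le C\sqrt{\mathbb E\theta^2}\,\sqrt{\frac{km\log m}{nd}}.$$

*Proof.* Draw $(\theta_i,v_i)$ independently for each $x_i$. For $\tau\in[0,1]$, put
$$x_i(\tau)=x_i\cos\tau\theta_i+v_i\sin\tau\theta_i,\qquad v_i(\tau)=-x_i\sin\tau\theta_i+v_i\cos\tau\theta_i.$$
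With $\nabla$ denoting the tangential gradient,
$$(u-Au)(x_i)=-\mathbb E_{\theta_i,v_i}\int_0^1\theta_i\,\langle\nabla u(x_i(\tau)),v_i(\tau)\rangle\,d\tau.\tag{1}$$

Given $\tau$ and the angles, the pairs $(x_i(\tau),-y_iv_i(\tau))$ are independent uniform orthonormal pairs, just like the pairs $(x_i,v_i)$. Moving the supremum inside the expectation and the integral gives
$$\mathbb E\sup_u\sum_iy_i(u-Au)(x_i)\le\mathbb E\sup_u\sum_i\theta_i\langle\nabla u(x_i),v_i\rangle.$$

The tangential part of a standard Gaussian $g_i\in\mathbb R^d$ is distributed as $v_i$ times an independent length with mean at least $c\sqrt d$. By Jensen's inequality, the right side is at most
$$\frac C{\sqrt d}\;\mathbb E\sup_u\sum_i\langle\theta_i\nabla u(x_i),g_i\rangle.$$

Now condition on the points and the angles. If $u=\sum_jp_j(\langle w_j,\cdot\rangle)$, then
$$\nabla u(x_i)=(I-x_ix_i^\top)\sum_jp_j'(\langle w_j,x_i\rangle)\,w_j.$$
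Thus $(\theta_i\nabla u(x_i))_{i\le n}$ is a polynomial of degree at most $m+1$ in $k(d+m+1)\le3km$ parameters. Since $u$ is $1$-Lipschitz, this vector has norm at most $(\sum_i\theta_i^2)^{1/2}$. Apply Lemma 2 and use $\mathbb E(\sum_i\theta_i^2)^{1/2}\le(n\,\mathbb E\theta^2)^{1/2}$. ∎

### 3.3 Summing over scales

*Proof of Theorem 1.* By homogeneity, it suffices to treat $\mathrm{Lip}(f)\le1$. For $r\ge0$, let $A_r$ be the operator from Lemma 1 with $\ell=2^rd$. Let $A_{-1}u=\int u\,d\sigma$, which is also an averaging operator. For every $r\ge-1$, the angle of $A_r$ satisfies $\mathbb E\theta^2\le5\cdot4^{-r}$.

Define
$$f_r=\lim_{R\to\infty}A_rA_{r+1}\cdots A_Rf.$$
Since $\|f-A_jf\|_\infty\le\sqrt5\,2^{-j}$, the limit is uniform and $\|f-f_r\|_\infty\le C2^{-r}$. Each $f_r$ is $1$-Lipschitz, $f_r=A_rf_{r+1}$, and $f_{-1}=\int f\,d\sigma$. For $r\ge0$, the function $f_r$ lies in the finite-dimensional, hence closed, space $E_{W,2^{r+2}d}$.

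We have $f-f_r=\sum_{j\ge r}(f_{j+1}-A_jf_{j+1})$. Applying Lemma 3 to term $j$ with $m=2^{j+3}d$ yields
$$\begin{aligned}\mathbb E\sup_{f\in\mathcal R_k,\ \mathrm{Lip}(f)\le1}\frac1n\sum_iy_i(f-f_r)(x_i)&\le C\sum_{j\ge r}2^{-j}\sqrt{\frac{2^jk\log(2^{j+3}d)}n}\\&\le C\,2^{-r/2}\sqrt{\frac{k\log(2^{r+3}d)}n}.\end{aligned}\tag{2}$$

Take $r=-1$. The supremum is an $n^{-1/2}$-Lipschitz function of $(x_1,\dots,x_n)$. By (F2), it exceeds its mean by $\sqrt{6k/n}$ with probability at most $e^{-kd}$. The class is closed under negation, which gives the absolute value. ∎

**Corollary 1 (Law of robustness).** Let the labels be independent of the points, and let $\bar y$ be their average. With probability at least $1-2e^{-kd}$, every $f\in\mathcal R_k$ satisfies
$$\frac1n\sum_i(f(x_i)-y_i)^2\ge1-\bar y^2-C\,\mathrm{Lip}(f)\sqrt{\frac{k\log d}n}.$$
In particular, for independent uniform labels, with probability at least $1-2e^{-kd}-2e^{-n/8}$, every $f\in\mathcal R_k$ with mean squared error at most $1/2$ has
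$$\mathrm{Lip}(f)\ge c\sqrt{\frac n{k\log d}}.$$

*Proof.* Let $\delta$ be the right side of Theorem 1, and let $a^2=\frac1n\sum_if(x_i)^2$ with $a\ge0$. The theorem with all signs positive gives $|\int f\,d\sigma|\le a+\delta$. The theorem with signs $y$ then gives
$$\frac1n\sum_iy_if(x_i)\le\delta+|\bar y|(a+\delta)\le2\delta+\frac{\bar y^2+a^2}2.$$
Expanding the square proves the first claim. For the second, $|\bar y|\le1/2$ except with probability $2e^{-n/8}$. ∎

Stopping the sum at a finer scale gives a stronger bound for narrow networks.

**Theorem 2.** Let the labels be independent uniform signs, independent of the points, and let $n\ge Ckd\log d$. With probability at least $1-2e^{-cn}$, every $f\in\mathcal R_k$ with $y_if(x_i)\ge1$ for all $i$ satisfies
$$\mathrm{Lip}(f)\ge\frac{c\,n}{k\sqrt d\,\log(n/k)}.$$
In particular, $\mathrm{Lip}(f)\ge c\sqrt{n/k}$ when $n\ge Ckd\log^2d$.

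The proof is in Appendix B.

## 4 Adversarial loss: Width needed to reach the transport bound

A large Lipschitz constant shows that a network is steep somewhere. It does not show that any training point can be attacked. We now bound the adversarial loss directly, with no Lipschitz assumption.

**Theorem 3.** Let $\beta\in(0,1]$, $\gamma\in(0,1/2]$ and $\Lambda=\log(kd/\gamma)$. With probability at least $1-2^{-n}$, for every $f\in\mathcal R_k$ with $\|f\|_\infty\le1$, there is a sign $y$ such that
$$\#\{i:\ yf\ge\gamma\text{ on all of }N(x_i)\}\le\frac C{\beta^2}\Big(\frac nd+k\Lambda^3\Big).$$
Consequently, for every balanced labeling and every such $f$,
$$L_\gamma(N,f)\ge\frac12-\frac C{\beta^2}\Big(\frac1d+\frac{k\Lambda^3}n\Big).$$

The condition $\|f\|_\infty\le1$ only sets the scale of the margin. Individual neurons may be arbitrarily large.

### 4.1 Discretizing the directions

Nearby tuples $W$ can span very different spaces $E_{W,m}$, because of cancellation. An ordinary net of $S^k$ is therefore of no use. The main step is to show that a suitable set of nearly the same size exists.

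**Lemma 4.** For every $m\ge1$ and $\eta\in(0,1/2]$, there is a set $\mathcal W\subseteq S^k$ with
$$\log|\mathcal W|\le Ckd\log^3(kdm/\eta)$$
and the following property. For every $W\in S^k$, there is $W'\in\mathcal W$ such that each $u\in E_{W,m}$ has some $u'\in E_{W',m}$ with $\|u-u'\|_\infty\le\eta\|u\|_\infty$.

The proof is in Appendix C. Once the directions are fixed, smoothing lets us discretize the activations outside one common exceptional set.

**Lemma 5.** Suppose $\beta^2d\ge1$. Put $t=\lceil\log_2(4/\gamma)\rceil$ and $s=\beta^2/(80t^2d)$. There is a family $\mathcal G$ of pairs $(\varphi,B)$, with $\varphi:S\to\mathbb R$ and $\sigma(B)\le1/2$, such that $\log|\mathcal G|\le Ckd\Lambda^3$ and the following holds. For every $f\in\mathcal R_k$ with $\|f\|_\infty\le1$, some pair satisfies
$$|H_{2s}f-\varphi|\le\gamma/4\quad\text{on }S\setminus B.$$

*Proof.* Note that $1/s\le Cd^2\Lambda^2$. Let $m=\lceil s^{-1}\log(32d/\gamma)\rceil$, so that $\log m\le C\Lambda$. Let $u$ be the sum of the harmonic components of $H_sf$ of degree at most $m$. By (F3), $u\in E_{W,m}$ and
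$$\|H_sf-u\|_\infty\le\sum_{j>m}e^{-sj^2}d^{j}\le\sum_{j\ge1}(\gamma/32)^j\le\gamma/16.$$
Lemma 4 with $\eta=\gamma/32$ gives $W'\in\mathcal W$ and $u'\in E_{W',m}$ with
$$\|u'\|_\infty\le2,\qquad\|H_{2s}f-H_su'\|_\infty\le\gamma/8.$$

Fix $W'$. By (F3), the degree-$j$ components of the functions in $E_{W',m}$ lie in a space of dimension at most $k$. Let $\kappa_j(x)^2$ be the sum of the squares of an orthonormal basis of this space, evaluated at $x$. Then $\int\kappa_j\,d\sigma\le\sqrt k$, and $|u'^{(j)}|\le2\kappa_j$ pointwise.

Let $J=\lceil(s^{-1}\log(64mk/\gamma))^{1/2}\rceil\le Cd\Lambda^{3/2}$. The part of $H_su'$ of degree above $J$ is bounded pointwise by
$$T=2\sum_{J<j\le m}e^{-sj^2}\kappa_j,\qquad\text{where}\quad\int T\,d\sigma\le\gamma/32.$$
The set $B=\{T>\gamma/16\}$ has measure at most $1/2$ and depends only on $W'$.

The remaining part of $H_su'$ lies in $E_{W',J}$ and is bounded by $3$ outside $B$. In the seminorm $\sup_{S\setminus B}|\cdot|$, the ball of radius $3$ in this space has a $\gamma/16$-net of size at most $(1+96/\gamma)^{k(J+1)}$.

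Let $\varphi$ range over this net and $W'$ over $\mathcal W$. The total error is at most $\gamma/8+\gamma/16+\gamma/16$. The logarithm of the number of pairs is at most $Ckd\Lambda^3$. ∎

### 4.2 Lower and upper bounds

*Proof of Theorem 3.* We may assume that $\beta^2d$ exceeds a large constant, since otherwise the claim is trivial. Take $t$, $s$ and $\mathcal G$ from Lemma 5.

We first show that smoothing preserves robust classification. Run Brownian motion on $S$ with generator $\Delta$, starting from $z$. The function $1-\langle z,\cdot\rangle$ has Laplacian at most $d$. By optional stopping, the probability of reaching distance $\rho=\beta/(2t)$ by time $2s$ is at most
$$\frac{2sd}{1-\cos\rho}\le\frac{10sd}{\rho^2}=\frac12.$$
By the strong Markov property, the probability of reaching distance $t\rho=\beta/2$ by time $2s$ is at most $2^{-t}\le\gamma/4$. Hence, if $yf\ge\gamma$ on $N(x_i)$, then
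$$yH_{2s}f(z)\ge\gamma(1-\gamma/4)-\gamma/4\ge\gamma/2\quad\text{whenever }\mathrm{dist}(z,x_i)\le\beta/2.\tag{3}$$

For each $(\varphi,B)\in\mathcal G$, choose a sign $y$ for which $A=\{y\varphi\le0\}\setminus B$ has measure at least $1/4$. If this pair approximates $f$ as in Lemma 5, then $yH_{2s}f\le\gamma/4$ on $A$. By (3), every $x_i$ counted in the theorem is at distance at least $\beta/2$ from $A$.

By (F2), the set of such points has measure at most $e^{-c\beta^2d}$. The probability that it contains more than $M$ sample points is at most $2^ne^{-c\beta^2dM}$. Take $M=C(n+\log|\mathcal G|)/(\beta^2d)$ and apply a union bound over $\mathcal G$.

For balanced labels, all but $M$ of the $n/2$ examples with label $y$ contribute to the loss. ∎

A grouping construction in the spirit of [2] shows that the dependence on the width is sharp up to logarithms.

**Proposition 1.** Let $\sqrt{6\log n/d}\le\beta\le1/10$, and fix the labels. With probability at least $1-2/n$, some ReLU network $f$ of width at most $200n\beta^2+2$ has $\|f\|_\infty\le1$ and $L_{1/(4n)}(N,f)=0$.

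*Proof.* Let $b=\lfloor1/(100\beta^2)\rfloor$. Split the sample into at most $n/b+2$ groups $G$, each of size at most $b$ and with a common label $y_G$. Put $w_G=\sum_{j\in G}x_j$.

Given $x_i$, the sum $\sum_{j\in G\setminus\{i\}}\langle x_j,x_i\rangle$ is subgaussian with variance proxy $b/d$. It exceeds $0.1$ in absolute value with probability at most $2e^{-d/(200b)}\le2n^{-3}$.

So, with the stated probability, $\langle w_G,x_i\rangle$ is within $0.1$ of $\mathbf 1[i\in G]$ for all $i$ and $G$. Then $|w_G|^2\le1.1b$, and the adversary changes each inner product by less than $0.11$. The network
$$f(x)=\frac1n\sum_Gy_G\big(\langle w_G,x\rangle-\tfrac12\big)_+$$
has the required properties. ∎

## 5 Gaussian data: Training loss of narrow networks

Consider the Gaussian model of [1] with balanced labels. The examples are $X_i=y_i\mu+\xi_i$, with independent $\xi_i\sim\mathcal N(0,I/d)$. Let $N_b(x)$ be the Euclidean ball of radius $b$ around $x$.

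By Theorem 2 of [1], the optimal population loss reaches $1/2$ at $b=|\mu|$. The transport bound on the training set behaves very differently. If $\log n=o(d)$ and $|\mu|=O(1)$, all squared distances between the classes are $4|\mu|^2+2+o(1)$ with high probability. That bound therefore stays at zero until $b=\sqrt{|\mu|^2+1/2}-o(1)$.

Narrow networks cannot use this extra room.

**Corollary 2.** Let $\beta,\gamma,\Lambda$ be as in Theorem 3. With probability at least $1-2^{1-n}$, every $f\in\mathcal R_k$ with $\|f\|_\infty\le1$ satisfies, on the examples $X_i$,
$$L_\gamma(N_{|\mu|+2\beta},f)\ge\frac12-\frac C{\beta^2}\Big(\frac1d+\frac{k\Lambda^3}n\Big).$$

*Proof.* Again assume that $\beta^2d$ is large. The points $x_i=\xi_i/|\xi_i|$ are independent and uniform on $S$. Each event $\big||\xi_i|-1\big|>\beta$ has probability at most $e^{-c\beta^2d}$. As in the proof of Theorem 3, at most $Cn/(\beta^2d)$ of these events occur, except with probability $2^{-n}$.

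For every other $i$, the ball $N_{|\mu|+2\beta}(X_i)$ contains the cap of radius $\beta$ around $x_i$. Apply Theorem 3. ∎

## 6 Related work and Concluding Remarks

**Transport and concentration bounds:** The characterization in [1], developed further by Pydi and Jog [11], is exact for unrestricted classifiers. Gilmer et al. [12] and Mahloujifar et al. [13] use concentration of measure to bound robustness on the population. Theorem 3 shows that the concentration obstruction also holds on the training set, uniformly over narrow two-layer networks.

**Laws of robustness:** Bubeck, Li and Nagaraj [2] proved their conjecture for $n\approx d$, for degree-$p$ polynomial activations with $n\approx d^p$, and with a spectral upper bound in place of the Lipschitz constant. Bubeck and Sellke [3] proved a bound $\tilde\Omega(\sqrt{nd/p})$ for Lipschitz-parametrized models with $p$ polynomially bounded parameters. Their result covers deeper networks and more general distributions than ours. The closest work is that of Shmalo [4], who allows arbitrary weights for continuous piecewise linear activations and loses one logarithmic factor. Corollary 1 removes the restriction on the activation. It covers, for example, sigmoid, tanh, GELU, sinusoidal and learned activations.

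**Techniques:** Projecting ridge sums onto polynomials and counting sign patterns is an idea of Maiorov [14]. Covering bounds for polynomial images, related to Lemma 2, appear in Zhang and Kileel [15]. The proof of Lemma 4 uses the nested subspaces of the hierarchical tensor format [16], together with interpolation at points of maximal determinant. To our knowledge, the summation over scales in (2) and Lemma 4 itself are new.

### 6.1 Concluding remarks

We do not remove the factor $\sqrt{\log d}$ when $n\lesssim kd\log^2d$, so the conjecture with a universal constant is not settled in full. We also do not know whether Theorem 3 holds with no margin.

The restriction to one hidden layer is necessary when activations are arbitrary. Maiorov and Pinkus [17] constructed an activation for which two hidden layers of width $O(d)$ uniformly approximate every continuous function on a cube. No analogue of Theorem 3 can hold for such networks.

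## Appendix A: Lemmas for Theorem 1

### A.1 Proof of Lemma 1

Let $\nu$ be the law of one coordinate of a uniform point on $S$, and let $\lambda=(d-2)/2$. The orthonormal polynomials of $\nu$ satisfy the Gegenbauer recurrence
$$tq_j=a_{j+1}q_{j+1}+a_jq_{j-1},\qquad4a_j^2=1-\frac{\lambda(\lambda-1)}{(j+\lambda)(j+\lambda-1)}.$$
In particular, $2a_j\ge1-d^2/(4\ell^2)$ for $j\ge\ell$.

Let $b_j$ be proportional to $\sin(\pi(j-\ell)/\ell)$ for $\ell\le j\le2\ell$ and zero otherwise, with $b_j\ge0$ and $\sum_jb_j^2=1$. Then $\sum_jb_jb_{j+1}=\cos(\pi/\ell)$.

The polynomial $p=(\sum_jb_jq_j)^2$ has degree at most $4\ell$ and is a probability density with respect to $\nu$. Let $\cos\theta$ have law $p\,d\nu$. Then
$$\mathbb E\cos\theta=2\sum_ja_{j+1}b_jb_{j+1}\ge\Big(1-\frac{d^2}{4\ell^2}\Big)\cos\frac\pi\ell\ge1-\frac{d^2}{\ell^2},$$
using $d\ge3$. Since $\theta^2\le5(1-\cos\theta)$ on $[0,\pi]$, the moment bound follows.

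The corresponding operator is $Au(x)=\int p(\langle x,z\rangle)u(z)\,d\sigma(z)$. By the Funk–Hecke formula, it multiplies each harmonic component by a scalar, which is zero in degrees above $4\ell$. By (F3), it maps $g(\langle w,\cdot\rangle)$ to a polynomial of degree at most $4\ell$ in $\langle w,\cdot\rangle$. ∎

### A.2 Proof of Lemma 2

Rescale so that $\rho=1$. Let $z_1,\dots,z_M\in\Gamma$ be $\varepsilon$-separated, where $\varepsilon\le1$. The angle between any two of the vectors $(z_a,1)$ is at least $\varepsilon/2$. A Gaussian linear functional gives such a pair different signs with probability at least $\varepsilon/(2\pi)$.

By a union bound, some collection of $T=\max\{P,\lceil4\pi\varepsilon^{-1}\log M\rceil\}$ functionals gives all $M$ vectors distinct sign patterns. Composing these functionals with $(\Phi,1)$ and applying (F1) gives $M\le(8eDT/P)^P$.

With $h=(\log M)/P$, this implies $e^h\le CD(1+h)/\varepsilon$. Therefore $\log M\le CP\log(2D/\varepsilon)$. Dudley's entropy integral now gives
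$$\mathbb E\sup_{z\in\Gamma}\langle g,z\rangle\le C\int_0^1\sqrt{P\log(2D/\varepsilon)}\,d\varepsilon\le C\sqrt{P\log(2D)}.\qquad∎$$

## Appendix B: Proof of Theorem 2

Let $a>0$ be a small universal constant. The assumption on $n$ lets us choose $r\ge0$ such that $m=2^rd$ satisfies
$$\frac{an}{2k\log(n/k)}<m\le\frac{an}{k\log(n/k)}.$$
For Lipschitz $f\in\mathcal R_k$, define $f_r\in E_{W,4m}$ as in the proof of Theorem 1.

**The averaged network cannot fit the labels.** Each value $f_r(x_i)$ is a polynomial of degree at most $4m+1$ in $k(d+4m+1)\le6km$ parameters. By (F1), these values take at most $(8en/k)^{6km}\le e^{n/16}$ sign patterns.

A fixed pattern agrees with $y$ in more than $3n/4$ places with probability at most $e^{-n/8}$. So, except with probability $e^{-n/16}$, every Lipschitz $f\in\mathcal R_k$ with $y_if(x_i)\ge1$ for all $i$ satisfies
$$\frac1n\sum_i\min\{1,|f-f_r|(x_i)\}\ge\frac14.\tag{4}$$

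**A Lipschitz network stays close to its average.** Let $Z$ be the supremum of the left side of (4) over all $f\in\mathcal R_k$ with $\mathrm{Lip}(f)\le L$. Formula (1) gives, for any smooth $u$,
$$\int|u-Au|\,d\sigma\le\frac{\mathrm{Lip}(u)\,\mathbb E\theta}{\sqrt{d-1}}.$$
Summing over the scales $j\ge r$ gives $\int|f-f_r|\,d\sigma\le CL\sqrt d/m$.

Symmetrization, the contraction inequality and (2) then give
$$\mathbb EZ\le\frac{CL\sqrt d}m+CL\sqrt{\frac dm}\sqrt{\frac{k\log(8m)}n}\le\frac{CL\sqrt d}m.$$
For $L=cm/\sqrt d$, this is at most $1/8$. Changing one sample changes $Z$ by at most $1/n$. By McDiarmid's inequality, $Z<1/4$ except with probability $e^{-n/32}$.

Together with (4), this proves the first bound. The second follows because $\sqrt x/\log x\ge c\sqrt d$ for $x\ge Cd\log^2d$. ∎

## Appendix C: Proof of Lemma 4

We split the coordinates recursively and approximate the function spaces from the leaves upward. Once the spaces at one level are nearly fixed, polynomially many evaluations determine those at the next level.

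### C.1 Nested spaces

All norms in this appendix are sup norms. We say that a space $U$ is *$\delta$-close* to $U'$ if every $u\in U$ has some $u'\in U'$ with $\|u-u'\|\le\delta\|u\|$.

Every $r$-dimensional space $U$ of functions on a finite set has *interpolation points* $z_1,\dots,z_r$ and a basis $b_1,\dots,b_r$ such that
$$u=\sum_au(z_a)\,b_a\quad\text{for all }u\in U,\qquad\|b_a\|\le1.\tag{5}$$
To see this, choose the points to maximize the absolute determinant of the evaluation matrix, and apply Cramer's rule.

Put $R=k(m+1)$, $Q=10dm^2$ and $K=(Q+1)R^2$. Arrange the coordinates as the leaves of a binary tree of height $H=\lceil\log_2d\rceil$. For a node $I\subseteq\{1,\dots,d\}$ and an integer $0\le q\le Q$, define the finite set
$$X_{I,q}=\Big\{x\in\mathbb R^I:\ Qx_a^2\in\mathbb Z\text{ for all }a\in I,\ \ \sum_{a\in I}x_a^2=q/Q\Big\}.$$

If $I$ is a leaf, let $U_{I,q}(W)$ be the space of all functions on $X_{I,q}$. Otherwise, let it be the span on $X_{I,q}$ of the functions $\langle w_j|_I,x\rangle^l$, for $j\le k$ and $0\le l\le m$. In both cases its dimension is at most $R$.

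If $I$ has children $I'$ and $I''$, then $X_{I,q}$ is the disjoint union of the products $X_{I',q'}\times X_{I'',q-q'}$. The binomial theorem gives
$$U_{I,q}(W)\subseteq V_{I,q}(W):=\bigoplus_{q'=0}^qU_{I',q'}(W)\otimes U_{I'',q-q'}(W),$$
and $\dim V_{I,q}(W)\le K$.

Let $\delta_h=(\eta/2)(31K^3)^{h-H}$. We construct successively finer partitions $\mathcal P_0,\dots,\mathcal P_H$ of $S^k$ with the following property.

> If $W,W'$ lie in the same cell of $\mathcal P_h$, then $U_{I,q}(W)$ is $\delta_h$-close to $U_{I,q}(W')$ for every $q$ and every node $I$ of height at most $h$.

The spaces at the leaves do not depend on $W$, so $\mathcal P_0$ can have a single cell.

### C.2 Refining a cell

Fix $h<H$ and a cell of $\mathcal P_h$. Choose a reference tuple $W_0$ in the cell, and write $\delta=\delta_h$. Fix $q$ and a node $I$ of height $h+1$, and drop these subscripts.

For $W$ in the cell, $V(W)$ is $3K\delta$-close to $V(W_0)$. To see this, expand $v\in V(W)$ on each product piece in the tensor product of the two bases (5). There are at most $R^2\le K$ coefficients, and each is a value of $v$. Replacing both basis factors by their approximants for $W_0$ changes each product by at most $3\delta$.

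Let $Z$ be a set of interpolation points for $V(W_0)$. Then $|Z|\le K$, and $\|v\|\le K\|v\|_Z$ for $v\in V(W_0)$. Take $W,W'$ in the cell, $u\in V(W)$ and $u'\in V(W')$. Approximating both functions in $V(W_0)$ gives
$$\|u-u'\|\le K\|u-u'\|_Z+6K^2\delta\,(\|u\|+\|u'\|).\tag{6}$$
Since $6K^2\delta\le1/2$, the case $u=0$ gives $\|u'\|\le2K\|u'\|_Z$.

Let $\Pi(W)$ be the orthogonal projector from $\mathbb R^Z$ onto $U(W)|_Z$. Split the cell so that every entry of $\Pi(W)$ varies by at most $\delta/K$ within each part. Do this simultaneously for all pairs $(I,q)$ at height $h+1$. This defines $\mathcal P_{h+1}$.

Suppose $W,W'$ lie in the same new cell, and let $u\in U(W)$ have norm $1$. Choose $u'\in U(W')$ with $u'|_Z=\Pi(W')\,u|_Z$. Then $\|u-u'\|_Z\le\delta$, and hence $\|u'\|\le4K$. By (6),
$$\|u-u'\|\le K\delta+30K^3\delta\le\delta_{h+1},$$
as required.

### C.3 Counting the cells

Within a fixed cell of $\mathcal P_h$, the set $Z$ is fixed. The space $U(W)|_Z$ is the column space of a matrix $M(W)$ whose entries are polynomials of degree at most $m$ in the $kd$ entries of $W$.

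Let $G=MM^\top$. Let $e_j$ be the $j$th elementary symmetric function of its eigenvalues, with $e_0=1$. Each $e_j$ is a polynomial in $W$. The rank $r$ of $G$ is the largest $j$ with $e_j>0$, and the spectral theorem gives
$$\Pi(W)=\mathrm{Id}-\frac1{e_r}\sum_{j=0}^re_{r-j}(-G)^j.$$
Thus, for each possible rank, every entry of $\Pi(W)$ is a ratio of polynomials of degree at most $2mK$ with positive denominator.

The entries lie in $[-1,1]$. Determining the rank and comparing each entry with a grid of mesh $\delta/K$ requires the signs of at most $CK^4/\delta$ polynomials. There are at most $d(Q+1)$ pairs $(I,q)$. By (F1), each cell needs to be split into at most $(CdmK/\delta)^{Ckd}$ parts.

Put $\Lambda'=\log(kdm/\eta)$. Then $H\le C\Lambda'$, $\log K\le C\Lambda'$ and $\log(1/\delta_0)\le C\Lambda'^2$. Multiplying over the $H$ levels gives
$$\log|\mathcal P_H|\le Ckd\,\Lambda'^3.$$
Let $\mathcal W$ contain one tuple from each cell of $\mathcal P_H$.

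### C.4 Returning to the sphere

Let $X=X_{\{1,\dots,d\},Q}\subseteq S$. Given $x\in S$, round the numbers $Qx_a^2$ to adjacent integers while preserving their sum, and keep the signs of the coordinates. The resulting point of $X$ is within Euclidean distance $\sqrt{d/Q}$ of $x$, hence within geodesic distance $1/(2m)$.

On a great circle, a polynomial $p$ of degree at most $m$ is a trigonometric polynomial of degree at most $m$. Bernstein's inequality gives $\mathrm{Lip}(p)\le m\|p\|_\infty$. It follows that $\|p\|_\infty\le2\|p\|_X$.

The space at the root with $q=Q$ is $E_{W,m}|_X$. So, if $W'\in\mathcal W$ represents the cell of $W$, every $u\in E_{W,m}$ has some $u'\in E_{W',m}$ with
$$\|u-u'\|_\infty\le2\|u-u'\|_X\le2\delta_H\|u\|_X\le\eta\|u\|_\infty.\qquad∎$$
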